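\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{bm}
\usepackage{amsthm}
\usepackage{hyperref}
\renewcommand\a{\bm{a}}
\newcommand\bmu{\bm{\mu}}
\newcommand\bu{\bm{u}}
\newcommand\bv{\bm{v}}
\newcommand\x{\bm{x}}
\newcommand\y{\bm{y}}
\newcommand\z{\bm{z}}
\newcommand\bz{\bm{0}}
\newcommand\R{\bm{\mathrm{R}}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]

\title{A short proof that sum-of-norms clustering recovers a mixture of Gaussians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sum-of-norms clustering groups $n$ points in $\R^d$ by minimizing a convex function of $n$ representatives. Jiang, Vavasis and Zhai proved that it recovers a mixture of Gaussians under a separation condition that does not depend on the number of samples. Their proof goes through a characterization of clusters due to Chiquet et al., which requires an auxiliary optimization problem and a construction of subgradients. This note proves the same theorem, with the same constants, using neither. We let all the points of a group copy the representative of one member, and we sum the change in the objective over the choice of that member. The points outside the group cancel from the sum, and the Cauchy--Schwarz inequality bounds what is left.
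\end{abstract}

\section{Introduction}

Clustering asks for a partition of given points $\a_1,\ldots,\a_n\in\R^d$ into groups of mutually close points. A convex formulation of this task, introduced by Pelckmans et al.\ \cite{pelckmans}, Hocking et al.\ \cite{hocking}, and Lindsten et al.\ \cite{lindsten}, gives each point a representative $\x_i\in\R^d$ and minimizes
\begin{equation}
f(\x)=\frac12\sum_{i=1}^n\norm{\x_i-\a_i}^2+\lambda\sum_{i<j}\norm{\x_i-\x_j}
\label{eq:son}
\end{equation}
over $\x=(\x_1,\ldots,\x_n)$. Here $n\ge2$, $\lambda\ge0$, and the norm is Euclidean. The method is called sum-of-norms clustering. By strong convexity, $f$ has exactly one minimizer $\x^*$. Two indices $i,j$ belong to the same \emph{cluster} when $\x_i^*=\x_j^*$.

A standard test of a clustering method is the mixture of Gaussians. It is specified by means $\bmu_1,\ldots,\bmu_K\in\R^d$, standard deviations $\sigma_1,\ldots,\sigma_K>0$, and positive weights $w_1,\ldots,w_K$ with sum $1$. The points $\a_i$ are independent samples from $\sum_m w_mN(\bmu_m,\sigma_m^2I)$.

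Panahi et al.\ \cite{panahi} showed that \eqref{eq:son} labels all the samples correctly if the distances between the means grow polylogarithmically with $n$. Jiang, Vavasis and Zhai \cite{jvz} showed that a fixed separation suffices for the samples within a fixed number of standard deviations of a mean. The difficulty in their setting is that the other samples fill the space between the means. One must therefore prove that a dense group of points ends up in one cluster wherever the remaining points may lie.

For this step, \cite{jvz} restates and reproves a characterization of clusters by Chiquet et al.\ \cite{chiquet}. The group is contracted to one weighted point, and the optimality conditions of the contracted problem are written down. Its subgradients are then combined with multipliers for the pairs inside the group, and the result is checked against the optimality conditions of \eqref{eq:son}. Finally, suitable multipliers are exhibited. The same characterization underlies the later work of Jiang and Vavasis \cite{jv}. Dunlap and Mourrat \cite{dm} extended it from finite point sets to measures, in a theory that also develops the subgradient optimality conditions.

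In this note we replace that whole construction by one identity between values of $f$, namely \eqref{eq:copy} in Section~\ref{sec:diameter}. The recovery theorem of \cite{jvz} follows as Theorem~\ref{thm:recovery} in Section~\ref{sec:mixture}. The only fact from convex optimization used in its proof is that $f$ has a unique minimizer. Section~\ref{sec:agglomeration} records two by-products and is not needed for the recovery theorem.

We have not found the identity in the literature, but it has relatives. The closest is in Nguyen and Mamitsuka \cite{nm}, who swap two representatives to show that the convex hulls of different clusters have disjoint interiors; the two-point calculation \eqref{eq:swap} occurs in their argument. Comparison of a vector with its groupwise average is used for concave fusion penalties, e.g., by Ma and Huang \cite{mahuang}. Letting one element copy another is familiar from Zykov's symmetrization of graphs \cite{zykov}. For keeping clusters apart, and for the probabilistic estimates, we follow the ideas of \cite{jvz} with shorter calculations.

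\section{Cluster diameter theorem}
\label{sec:diameter}

For a nonempty set $C\subseteq\{1,\ldots,n\}$, let $D(C)=\max_{i,j\in C}\norm{\a_i-\a_j}$. Both statements below are implicit in \cite{jvz}, and a version of (b) for measures is in \cite{dm}. Our contribution is the proof.

\begin{theorem}
\label{thm:diameter}
Let $\a_1,\ldots,\a_n\in\R^d$ be arbitrary, and let $C$ be a nonempty set of indices.

(a) Necessary condition: If $C$ is contained in one cluster, then $D(C)\le2\lambda(n-1)$.

(b) Sufficient condition: If $D(C)\le\lambda|C|$, then $C$ is contained in one cluster.
\end{theorem}

\begin{proof}
\underline{Necessity (a)}\\
Put $L=\lambda(n-1)$. By the triangle inequality, it is enough to show that $r=\norm{\x_i^*-\a_i}$ is at most $L$ for each $i$. If $r>L$, move $\x_i^*$ a distance $r-L$ straight toward $\a_i$. This changes $f$ by at most $\frac12(L^2-r^2)+L(r-L)=-\frac12(r-L)^2<0$, which is impossible.

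\medskip\noindent
\underline{Sufficiency (b)}\\
For any $\x$ and any $k\in C$, form $\x^{(k)}$ from $\x$ by overwriting every $\x_i$, $i\in C$, with $\x_k$. We claim that
\begin{equation}
\sum_{k\in C}\bigl(f(\x^{(k)})-f(\x)\bigr)
=\sum_{\substack{i,k\in C\\ i<k}}\Bigl((\a_i-\a_k)^T(\x_i-\x_k)-\lambda|C|\norm{\x_i-\x_k}\Bigr).
\label{eq:copy}
\end{equation}
Indeed, only three kinds of terms in \eqref{eq:son} change. The norms joining $C$ to an index $j\notin C$ contribute
\[
\lambda\sum_{i,k\in C}\bigl(\norm{\x_k-\x_j}-\norm{\x_i-\x_j}\bigr)=0.
\]
A norm with both indices in $C$ drops to zero in each of the $|C|$ vectors $\x^{(k)}$, which gives the second term on the right of \eqref{eq:copy}. The squares give the first term, once we pair ``$i$ copies $k$'' with ``$k$ copies $i$'':
\begin{equation}
\tfrac12\bigl(\norm{\x_k-\a_i}^2-\norm{\x_i-\a_i}^2+\norm{\x_i-\a_k}^2-\norm{\x_k-\a_k}^2\bigr)
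=(\a_i-\a_k)^T(\x_i-\x_k).
\label{eq:swap}
\end{equation}

Now take $\x=\x^*$. Since $\norm{\a_i-\a_k}\le\lambda|C|$, the right side of \eqref{eq:copy} is nonpositive by the Cauchy--Schwarz inequality. Hence $f(\x^{(k)})\le f(\x^*)$ for some $k\in C$. The minimizer is unique, so $\x^*=\x^{(k)}$, and this vector is constant on $C$.
\end{proof}

\section{Agglomeration property}
\label{sec:agglomeration}

This section shows that \eqref{eq:copy} also yields two results of Chiquet et al.\ \cite{chiquet}. Write $G_\lambda(\x)$ for the right side of \eqref{eq:copy}. The last step of the preceding proof shows that $C$ is contained in one cluster whenever $G_\lambda\le0$ everywhere.

The first result is their sufficient condition, stated in \cite[Theorem 1(b)]{jvz}. It assumes vectors $\z_{ik}=-\z_{ki}$ of norm at most $1$ such that $\a_i-\bar\a=\lambda\sum_{k\in C-\{i\}}\z_{ik}$ for $i\in C$, where $\bar\a$ is the centroid of these points. With all indices ranging over $C$,
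\[
\sum_{i<k}(\a_i-\a_k)^T(\x_i-\x_k)=|C|\sum_i(\a_i-\bar\a)^T\x_i=\lambda|C|\sum_{i<k}\z_{ik}^T(\x_i-\x_k).
\]
Thus $G_\lambda\le0$, and $C$ is contained in one cluster.

The second result, conjectured by Hocking et al.\ \cite{hocking}, is that raising $\lambda$ never splits a cluster.

\begin{corollary}[Chiquet et al.]
If $C$ is a cluster for the parameter $\lambda$, then $C$ is contained in one cluster for every parameter $\bar\lambda\ge\lambda$.
\end{corollary}

\begin{proof}
Let $h(\bv)$ be the value of $f$ after $\bv\in\R^d$ is added to every $\x_i^*$, $i\in C$. The function $h$ is minimized at $\bz$. It is differentiable there, because no representative outside $C$ equals the common representative of $C$. Given $\y=(\y_1,\ldots,\y_n)$ and $t>0$, apply \eqref{eq:copy} to the vector $\x$ obtained from $\x^*$ by adding $t\y_i$ to $\x_i^*$ for $i\in C$. As $f(\x)\ge h(\bz)$, we get
\[
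t\,G_\lambda(\y)\le\sum_{k\in C}\bigl(h(t\y_k)-h(\bz)\bigr)=o(t)\qquad(t\to0).
\]
Hence $G_{\bar\lambda}(\y)\le G_\lambda(\y)\le0$ for every $\y$.
\end{proof}

\section{Mixture of Gaussians}
\label{sec:mixture}

We now deduce the recovery theorem from Theorem~\ref{thm:diameter}. Let $F(\theta,d)$ be the probability that a standard Gaussian vector in $\R^d$ has norm at most $\theta$. This is the chi-squared distribution function with $d$ degrees of freedom evaluated at $\theta^2$, and it is the meaning that $F(\theta,d)$ has in the proof in \cite{jvz}. We use Hoeffding's form of the Chernoff bound \cite{hoeffding}: a binomial variable with parameters $n,q$ is less than $(q-\epsilon)n$ with probability at most $e^{-2\epsilon^2n}$, for any $\epsilon>0$.

\begin{theorem}[Jiang, Vavasis and Zhai]
\label{thm:recovery}
Draw $\a_1,\ldots,\a_n$ from the mixture of Gaussians, fix $\theta>0$, and for $m=1,\ldots,K$ put
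\[
V_m=\{i:\norm{\a_i-\bmu_m}\le\theta\sigma_m\},\qquad p_m=F(\theta,d)\,w_m.
\]

(a) Fix $m$ and $0<\epsilon<p_m$. With probability at least $1-e^{-2\epsilon^2n}$, the set $V_m$ is contained in one cluster for every
\begin{equation}
\lambda\ge\frac{2\theta\sigma_m}{(F(\theta,d)w_m-\epsilon)n}.
\label{eq:lower}
\end{equation}

(b) Fix $m\ne m'$. With probability at least $1-e^{-p_mn/2}-e^{-p_{m'}n/2}$, some $i\in V_m$ and some $i'\in V_{m'}$ are in different clusters for every
\begin{equation}
\lambda<\frac{\norm{\bmu_m-\bmu_{m'}}}{2(n-1)}.
\label{eq:upper}
\end{equation}
In particular, a cluster containing $V_m$ is then distinct from a cluster containing $V_{m'}$.
\end{theorem}

\noindent
{\bf Note}: This is \cite[Theorem 2]{jvz} with the exponentially small failure probabilities made explicit. The restriction $\epsilon<p_m$, tacit there, says that the denominator in \eqref{eq:lower} is positive.

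\begin{proof}
Let $B_m$ be the closed ball of radius $\theta\sigma_m$ about $\bmu_m$. The $m$th component alone gives $B_m$ probability $p_m$, and by symmetry it gives each half of $B_m$ probability $p_m/2$.

(a) The count $|V_m|$ is binomial with success probability at least $p_m$. So $|V_m|\ge(p_m-\epsilon)n$ with the stated probability. On this event, \eqref{eq:lower} gives $D(V_m)\le2\theta\sigma_m\le\lambda|V_m|$, and Theorem~\ref{thm:diameter}(b) applies.

(b) We may assume $\bmu_m\ne\bmu_{m'}$, since otherwise no $\lambda\ge0$ satisfies \eqref{eq:upper}. Let $\bu$ be the unit vector in the direction of $\bmu_m-\bmu_{m'}$, and consider the half-balls that face away from each other,
\[
\{\a\in B_m:\bu^T\a\ge\bu^T\bmu_m\}\qquad\text{and}\qquad\{\a\in B_{m'}:\bu^T\a\le\bu^T\bmu_{m'}\}.
\]
All $n$ samples miss the first with probability at most $(1-p_m/2)^n\le e^{-p_mn/2}$, and similarly for the second. So with the stated probability the first contains a sample $\a_i$ and the second a sample $\a_{i'}$. Under \eqref{eq:upper},
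\[
\norm{\a_i-\a_{i'}}\ge\bu^T(\a_i-\a_{i'})\ge\norm{\bmu_m-\bmu_{m'}}>2\lambda(n-1),
\]
and Theorem~\ref{thm:diameter}(a) puts $i$ and $i'$ in different clusters.
\end{proof}

To treat all the components at once, let $w_{\min}=\min_mw_m$ and $\sigma_{\max}=\max_m\sigma_m$, and choose $\epsilon=F(\theta,d)w_{\min}/2$ and $\lambda=2\theta\sigma_{\max}/(\epsilon n)$. Then \eqref{eq:lower} holds for every $m$, and \eqref{eq:upper} holds for every pair as soon as
\[
\min_{m\ne m'}\norm{\bmu_m-\bmu_{m'}}\ge\frac{8\theta\sigma_{\max}}{F(\theta,d)\,w_{\min}}.
\]
By a union bound, $V_1,\ldots,V_K$ then lie in $K$ distinct clusters, except with probability exponentially small in $n$. The choice $\theta=2d$ gives the separation $16d\sigma_{\max}/(F(2d,d)w_{\min})$ obtained in \cite{jvz}.

\section{Discussion}

A group of points can be analyzed without regard to the other data because of a symmetry. If the whole group copies a uniformly random member, then the expected sum of distances from its representatives to any outside representative is unchanged. This is why the proof needs no information about the outside representatives, and no case distinction according to which representatives coincide.

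The cancellation does not depend on the norm. Theorem~\ref{thm:diameter}(b) therefore holds with any norm in the second sum of \eqref{eq:son}, provided that $D(C)$ is measured in the dual norm. The cancellation also survives the multiplicative weights of \cite{chiquet,jv}, in which the $i$th square has weight $r_i>0$ and the pair $i,j$ has weight $r_ir_j$. Multiplying the $k$th summand on the left of \eqref{eq:copy} by $r_k$ gives the sufficient condition $D(C)\le\lambda\sum_{i\in C}r_i$. For general weights the outside terms need not cancel, and the argument does not apply as it stands.

\end{document}
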